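# Approximate Capacity Region of a Cache-Aided Gaussian Broadcast Channel with Multi-Layer Messages and at Least as Many Files as Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian broadcast channel (BC) with $K$ cache-aided users and $N\ge K$ layered files is considered, in which the $k$-th weakest user asks for the first $k$ layers of a file. The transmit power is $P$, and a total cache capacity $M$ may be divided freely among the users. A scheme is presented whose rate region contains the time-division, superposition and dirty paper coding regions of Mohammadi Amiri and Gündüz, together with an outer bound that holds for arbitrary, possibly coded, placement. For every $\epsilon\in(0,1]$, the scheme achieves the whole capacity region at $(P,M)$ using power $(1+\epsilon)P$ and cache capacity $1110M/\epsilon^2$. With no additional resources it achieves $1/13$ of the capacity region, whereas the earlier schemes can lose a factor of order $\sqrt{\log K}$. These constants do not depend on any system parameter. Finally, consider uncoded placement and a fixed number of user groups, each with a common channel and a common rate. The scheme is then asymptotically optimal as the group sizes and signal-to-noise ratios (SNRs) grow, provided that $M/N$ grows faster than the capacity of the strongest link.

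## I. Introduction

Coded caching [1] fills the users' caches before their demands are known, so that a single transmission can later serve several users. On a noisy BC the gain depends on how the caches and the channel code are matched to the link qualities. For files of one common rate, Saeedi Bidokhti, Wigger and Yener [2] optimize the cache allocation on a degraded BC, and their bounds meet for small and for large total cache capacities. The power needed on a Gaussian BC is bounded in [3], and the two-user Gaussian case with uncoded placement is solved in [4]. For equal caches and a common file rate, Joudeh et al. [5] determine the high-SNR delivery time within a factor of $2.01$.

Requests at different rates are studied for an error-free shared link in [6]. For that link, coding across layers is developed in [7], and a two-user tradeoff is found in [8]. Quality adaptation over a degraded BC is considered in [9].

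Our starting point is the work of Mohammadi Amiri and Gündüz [10], who define the capacity region of a Gaussian BC with layered files and a total cache constraint. They combine caching with time-division, superposition and dirty paper coding (CTDC, CSC and CDPC), and prove an outer bound for uncoded placement. The gap between their bounds is left open. The lack of an optimality guarantee is also noted in [5], and we know of no later guarantee for this region.

We give a larger inner bound and a new outer bound, and control the gap for all $N\ge K$. The main result is that an arbitrarily small increase in power, together with a constant factor in cache capacity that depends only on this increase, suffices to achieve the entire capacity region. A guarantee on the ratio of rates does not imply this, since at high SNR a constant factor in rate corresponds to an unbounded factor in power. We also obtain a factor of $13$ in rate, and asymptotic optimality under uncoded placement for large groups of identical users with high SNRs and large total cache capacity.

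Several ingredients are borrowed. Product-form subfile sizes and zero-padded XORs come from [2], [11], [12], and the use of the cache inside the channel decoder follows [2], [10]. The converse combines the entropy power argument of Bergmans [13] with the averaging over demands of [2], [14], [15] and the averaging over user orders of [16], [17]. The new step is a greedy rule that yields both a placement and the users for which the outer bound should be evaluated. A second placement then prevents the power losses at different SNR scales from adding up.

*Notations:* Logarithms are natural and rates are in nats. We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, $\bar\alpha=1-\alpha$ and $C_q^p=\frac12\ln(1+p/q)$. The length of $E\subset\mathbb R$ is $|E|$. A maximum over an empty set is zero. Derivatives of piecewise linear functions are taken from the right.

## II. System Model and Preliminaries

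We use the model of [10], with $N\ge K$ throughout. Each of the files $W_1,\dots,W_N$ has $K$ layers, of rates $R^{(1)},\dots,R^{(K)}$. All layers are independent and uniformly distributed. User $k$ stores an arbitrary function $U_k$ of the library, of size at most $nM_k$ nats, where $\sum_kM_k\le M$.

The demand vector $\mathbf d\in[N]^K$ is then announced. The server sends $X^n$ with $\frac1n\sum_iX_i^2\le P$, where $P>0$. User $k$ observes $X^n$ in white Gaussian noise of variance $\sigma_k^2$, with $\sigma_1^2\ge\dots\ge\sigma_K^2>0$. It must recover the first $k$ layers of $W_{d_k}$, whose total rate is $R_k=\sum_{l\le k}R^{(l)}$. We put $C_k=C^P_{\sigma_k^2}$.

The capacity region $\mathcal C(P,M)$ is the closure of the set of tuples $\mathbf R=(R_1,\dots,R_K)$ that are met or exceeded by codes whose error probability $P_e$, over all demands, is arbitrarily small. The region $\mathcal C_u(P,M)$ is defined in the same way for uncoded placement, in which each cache holds a subset of the bits of the library. Both regions are preserved when $R_k$ is replaced by $\max_{i\le k}R_i$. We therefore assume throughout that $R_1\le\dots\le R_K$.

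We identify a file with the interval $[0,R_K)$, so that user $k$ wants $[0,R_k)$. A *piece* is a finite union of intervals, and a piece of length $b$ holds $nb$ nats, up to rounding. A *plan* for $\mathbf R$ consists of the following.

- Pieces $\mathcal U_1,\dots,\mathcal U_K$. User $k$ stores the piece $\mathcal U_k$ of every file, so the total cache capacity used is $N\sum_k|\mathcal U_k|$.
- Finitely many *packets*. Packet $p$ has a set $\mathcal T_p$ of addressees and, for each $k\in\mathcal T_p$, a piece $E_{p,k}$ contained in $\mathcal U_i$ for all $i\in\mathcal T_p\setminus\{k\}$. Its content is the zero-padded XOR of the pieces $E_{p,k}$ of the files $W_{d_k}$.

We require $[0,R_k)\subseteq\mathcal U_k\cup\bigcup_pE_{p,k}$ for all $k$. Let $b_{p,k}=|E_{p,k}|$, with $b_{p,k}=0$ for $k\notin\mathcal T_p$. Given its cache, user $k$ has at most $e^{nu_{p,k}}$ candidates for the content of $p$, where

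$$u_{p,k}=\begin{cases}b_{p,k},&k\in\mathcal T_p,\\ \max_ib_{p,i},&k\notin\mathcal T_p.\end{cases}$$

A packet may be cut into segments. Each segment is again a packet, addressed to the users whose pieces reach into it.

## III. Achievable Schemes

### A. Joint Cache and Multi-Level Coding (CMLC)

A *schedule* divides the block into time slots (TSs). Each TS has a relative length $\lambda$ and thresholds $P\ge z_1\ge\dots\ge z_{Q+1}=0$, and its level $i$ has power $z_i-z_{i+1}$. Every packet is assigned to one level of one TS.

**Proposition 1.** *Suppose that a plan for $\mathbf R$ uses cache capacity at most $M$ and has a schedule with the following property. In every TS, and for every user $k$ addressed in it,*

$$\sum_{p\text{ on levels }i,\dots,j}u_{p,k}\le\frac\lambda2\ln\frac{z_i+\sigma_k^2}{z_{j+1}+\sigma_k^2},\qquad i=1,\dots,j,\tag{1}$$

*where $j$ is the last level of the TS that holds a packet addressed to $k$. Then $\mathbf R\in\mathcal C_u(P,M)$.*

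Let $\mathcal C_{\rm in}(P,M)$ be the closure of the set of tuples that are componentwise at most such an $\mathbf R$.

**Corollary 1.** *$\mathcal C_{\rm in}(P,M)$ contains the CTDC region of [10, Proposition 1] and the CSC and CDPC regions of [10, Theorem 1]. It also contains the tuples obtained by time and memory sharing among these schemes and cache-free superposition coding.*

The next condition involves no schedule. For $\tau>0$ define

$$w_k=\max\{1,\sigma_k^2/\tau\},\qquad L(v)=\sum_p\ \max_{k:\sigma_k^2>v}w_kb_{p,k}.\tag{2}$$

**Corollary 2.** *A plan has a schedule satisfying (1) if, for some $\tau>0$,*

$$\int_0^\tau\big(e^{2L(v)}-1\big)\,dv\le P.\tag{3}$$

### B. Gap to the Capacity Region

**Theorem 1.** *For all $N\ge K$, all noise variances, all $P$ and $M$, and every $\epsilon\in(0,1]$,*

$$\mathcal C_{\rm in}(P,M)\subseteq\mathcal C(P,M)\subseteq\mathcal C_{\rm in}\Big((1+\epsilon)P,\ \frac{1110}{\epsilon^2}M\Big).$$

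**Theorem 2.** *For all $N\ge K$, all noise variances, and all $P$ and $M$,*

$$\tfrac1{13}\,\mathcal C(P,M)\subseteq\mathcal C_{\rm in}(P,M)\qquad\text{and}\qquad\tfrac17\,\mathcal C_u(P,M)\subseteq\mathcal C_{\rm in}(P,M).$$

**Theorem 3.** *Let $N\ge K$ and $M>0$. Suppose that the users form $J$ consecutive groups of sizes $K_1,\dots,K_J$, with one noise variance in each group. If $\mathbf R\in\mathcal C_u(P,M)$ is nondecreasing and constant on each group, then $(1-\eta)^+\mathbf R\in\mathcal C_{\rm in}(P,M)$, where*

$$\eta=\max\Big\{\frac{\ln J}{2C_1},\ \ \frac{JNC_K}{M}+\sum_{i=1}^J\frac1{K_i}\Big\}.$$

**Remark 1.** For fixed $J$, we have $\eta\to0$ when $C_1$, the group sizes and $M/(NC_K)$ tend to infinity. The last condition holds, for example, if the average cache capacity per user is a fixed positive multiple of $NC_K$. In this limit CMLC loses nothing under uncoded placement, for any nondecreasing group rates.

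## IV. Proof of Proposition 1 and Its Corollaries

*Proof of Proposition 1.* Shrink all lengths by a factor close to one. Then shrink all powers by a factor so close to one that every inequality in (1) with a nonzero left side is strict.

Fix a TS. For each value of the contents of levels $1,\dots,i$, draw an independent level-$i$ codeword with i.i.d. $\mathcal N(0,z_i-z_{i+1})$ entries. The server sends the sum of the selected codewords. It sends zero if the power constraint would be violated, which has vanishing probability.

User $k$ searches its candidates for the contents of levels $1,\dots,j$ for one whose codewords are jointly typical with its output. The number of wrong candidates that first differ from the truth on level $i$ is at most $\exp(n\sum u_{p,k})$, with the sum as in (1). Their codewords on levels $i,\dots,j$ are independent of the transmitted codewords and of the output. Writing $X_{(a)}$ for a level-$a$ symbol, we have

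$$I\big(X_{(i)},\dots,X_{(j)};Y_k\mid X_{(1)},\dots,X_{(i-1)}\big)=\frac12\ln\frac{z_i+\sigma_k^2}{z_{j+1}+\sigma_k^2}.$$

By the packing lemma [18], the error probability averaged over codebooks vanishes, whatever the packet contents are. There are finitely many demand vectors, so one choice of codebooks serves them all. Finally, each user recovers its pieces from its packets and its cache. ∎

*Proof of Corollary 1.* CTDC has one packet per TS. Cache-free superposition coding has one TS, with the request of user $k$ on level $k$. Time and memory sharing concatenates plans and schedules.

A TS of CSC or CDPC carries packet 1, addressed to a set $\mathcal T$ with weakest member $l$, and packet 2, addressed to $\mathcal T\setminus\{l\}$. For a power split $\alpha$, the conditions of [10, Theorem 1] are

$$\begin{aligned}\text{CSC:}\quad&b_{1,k}\le\lambda C^{\alpha P}_{\bar\alpha P+\sigma_k^2},&&b_{2,k}\le\lambda C^{\bar\alpha P}_{\sigma_k^2};\\ \text{CDPC:}\quad&b_{1,k}\le\lambda C^{\alpha P}_{\sigma_k^2},&&b_{2,k}\le\lambda C^{\bar\alpha P}_{\alpha P+\sigma_k^2}.\end{aligned}$$

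Put the packets on levels 1 and 2, with $z_1=P$ and $z_2=z$. Then (1) reads

$$b_{1,l}\le\lambda\big(C_l-C^z_{\sigma_l^2}\big),\qquad b_{2,k}\le\lambda C^z_{\sigma_k^2},\qquad b_{1,k}+b_{2,k}\le\lambda C_k\qquad(k\in\mathcal T\setminus\{l\}).$$

Both schemes satisfy the last inequality. For CSC, the other two hold with $z=\bar\alpha P$. For CDPC they hold with $z=\bar\alpha P\sigma_l^2/(\alpha P+\sigma_l^2)$, because $z/\sigma_k^2\ge\bar\alpha P/(\alpha P+\sigma_k^2)$ whenever $\sigma_k\le\sigma_l$, with equality for $k=l$. ∎

*Proof of Corollary 2.* Let $\nu_1=\tau$, let $\nu_2>\dots>\nu_Q$ be the distinct noise variances below $\tau$, and let $\nu_{Q+1}=0$. Put

$$\ell_{p,j}=\max_{k:\sigma_k^2\ge\nu_j}w_kb_{p,k},\qquad L_j=\sum_p\ell_{p,j},\qquad \ell_{p,0}=L_0=0.$$

Then $L(v)=L_j$ on $[\nu_{j+1},\nu_j)$. Define the thresholds by $z_{Q+1}=0$ and

$$z_j+\nu_j=e^{2(L_j-L_{j-1})}(z_{j+1}+\nu_j).\tag{4}$$

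Iterating gives $z_1+\tau=\sum_j(\nu_j-\nu_{j+1})e^{2L_j}$, so $z_1\le P$.

Cut each packet $p$ at the positions $\ell_{p,j}$. For $j\ge2$, the $j$-th segment is addressed only to users with $\sigma_k^2\le\nu_j$. Give the first segment of $p$ its own TS, of length $\lambda=\ell_{p,1}/L_1$, and put it on level 1. If $L_1=0$, use a single TS. For $j\ge2$, spread the $j$-th segments over level $j$ of all TSs in proportion to their lengths.

Level $j$ of a TS now has total length at most $\lambda(L_j-L_{j-1})$. By (4), this is at most $\frac\lambda2\ln\frac{z_j+\sigma_k^2}{z_{j+1}+\sigma_k^2}$ when $\sigma_k^2\le\nu_j$. Summing over levels proves (1) for users with $\sigma_k^2\le\tau$.

A user with $\sigma_k^2>\tau$ is addressed only on level 1. There,

$$b_{p,k}\le\frac{\lambda\tau L_1}{\sigma_k^2}=\frac{\lambda}{2\sigma_k^2}\int_{z_2}^{z_1}\frac{\tau\,dz}{z+\tau}\le\frac\lambda2\int_{z_2}^{z_1}\frac{dz}{z+\sigma_k^2},$$

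which is (1). ∎

## V. Outer Bound

A *test* is a sequence $\pi_1,\dots,\pi_I$ of distinct users, in any order, together with numbers $\nu_1\ge\dots\ge\nu_I>\nu_{I+1}=0$ such that $\nu_i\le\sigma^2_{\pi_i}$. The *natural test* of a set of users lists them by increasing index, with $\nu_i=\sigma_{\pi_i}^2$.

**Theorem 4.** *Let $N\ge K$ and $\mathbf R\in\mathcal C(P,M)$. There are $M_k\ge0$ with $\sum_kM_k\le M$ such that every test satisfies*

$$\sum_{i=1}^I(\nu_i-\nu_{i+1})\big(e^{2D_i}-1\big)\le P,\qquad D_i=\sum_{a=1}^i\Big(R_{\pi_a}-\frac{i-a+1}{N-a+1}M_{\pi_a}\Big).\tag{5}$$

*If $\mathbf R\in\mathcal C_u(P,M)$, the denominators $N-a+1$ may be replaced by $N$.*

For uncoded placement, the natural tests recover [10, Theorem 2].

*Proof.* Take codes with $P_e\to0$ whose rates are asymptotically at least $\mathbf R$. Their rates are bounded by Fano's inequality, so we may assume that the rates and cache sizes converge. It suffices to prove (5) for the limiting rates.

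Let $\mathbf d$ be uniform over the demand vectors with distinct entries, independently of the library. Let $V_i$ be the layers requested by $\pi_i$, and write $V_{<i}=(V_1,\dots,V_{i-1})$ and $U^i=(U_{\pi_1},\dots,U_{\pi_i})$. Put

$$\rho_i=\tfrac1nH(V_i\mid V_{<i},U^i,\mathbf d).$$

**Lemma 1.** *For every test, $\sum_i(\nu_i-\nu_{i+1})\big(e^{2(\rho_1+\dots+\rho_i)}-1\big)\le P+o(1)$.*

The proof is in Appendix A. With uncoded placement, $\rho_i$ is the length of the part of $[0,R_{\pi_i})$ stored by none of $\pi_1,\dots,\pi_i$, averaged over the files. Hence $\rho_i\ge R_{\pi_i}-\sum_{a\le i}M_{\pi_a}/N$, which proves the last claim.

For general placement, let $\alpha_i=R_{\pi_i}-\rho_i=\frac1nI(V_i;U^i\mid V_{<i},\mathbf d)$ and $S_i=\alpha_1+\dots+\alpha_i$. Given the earlier demands, $d_{\pi_i}$ is uniform over $N-i+1$ files, which are independent of each other and of $V_{<i}$. Therefore

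$$(N-i+1)\alpha_i\le\tfrac1nH(U^i\mid V_{<i},\mathbf d)=\tfrac1nH(U^i)-\tfrac1nI(V_{<i};U^i\mid\mathbf d)\le\sum_{a\le i}M_{\pi_a}-S_{i-1}.$$

Thus $(N-i+1)S_i\le(N-i)S_{i-1}+\sum_{a\le i}M_{\pi_a}$. Since

$$(N-i)(i-a)+(N-a+1)=(N-i+1)(i-a+1),$$

induction gives $S_i\le\sum_{a\le i}\frac{i-a+1}{N-a+1}M_{\pi_a}$. Lemma 1 now yields (5). ∎

**Corollary 3.** *If $\mathbf R\in\mathcal C(P,M)$, there are $m_k\ge0$ with $m=\sum_km_k\le3M/N$ such that every test satisfies*

$$\int_0^\infty\big(e^{2D(v)}-1\big)dv\le P,\qquad D(v)=\sum_{i:\nu_i>v}\Big(R_{\pi_i}-\sum_{a\le i}m_{\pi_a}\Big).\tag{6}$$

*If $\mathbf R\in\mathcal C_u(P,M)$, one can take $m\le M/N$.*

*Proof.* In the uncoded case take $m_k=M_k/N$. In general take $m_k=M_k/N+2M/N^2$. We have

$$\frac{i-a+1}{N-a+1}-\frac{i-a+1}N=\frac{i-a+1}{N-a+1}\cdot\frac{a-1}N\le\frac{i^2}{N^2}.$$

Replacing the denominators in $D_i$ by $N$ therefore raises $D_i$ by at most $i^2M/N^2$. This is at most $\sum_{a\le i}(i-a+1)\,2M/N^2$, which is the amount subtracted by the added terms. ∎

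## VI. Proof of Theorems 1 and 2

### A. Covers

Fix $\tau$ and the weights in (2). Fix an order $\prec$ of the users in which $\{k:\sigma_k^2>v\}$ is an initial segment for each $v\in(0,\tau)$. For any sequence $(f_k)$ write

$$f[v]=\sum_{k:\sigma_k^2>v}w_kf_k.$$

A *cover* gives each user a height $H_k\ge0$ and a *profile* $y_k:[0,\infty)\to[0,\infty)$. Each profile is bounded, integrable and nonincreasing, and $y_i\le y_k$ whenever $i\prec k$. The *cost* of the cover is

$$\sum_k\int_0^{H_k}\frac{w_k}{w_k+y_k(h)}\,dh.$$

When $H_k\le R_k$ for all $k$, its *load* is

$$\bar L(v)=\max_{k:\sigma_k^2>v}\int_0^\infty y_k(h)\,dh+(R-H)[v].$$

**Lemma 2.** *Let a cover have $H_k\le R_k$ for all $k$, and let $0<\kappa\le1$. If $\kappa N\cdot\mathrm{cost}\le M'$ and $\int_0^\tau(e^{2\kappa\bar L(v)}-1)dv\le P'$, then $\kappa\mathbf R\in\mathcal C_{\rm in}(P',M')$.*

*Proof.* First suppose that the profiles are step functions.

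**Placement phase:** Split the file into intervals on which all $y_k(h)$ and the set $\mathcal F=\{k:H_k>h\}$ are constant. On such an interval, of length $\Delta$, let $q_k=w_k/(w_k+y_k)$ and

$$\Pi(\mathcal S)=\prod_{k\in\mathcal S}q_k\prod_{k\in\mathcal F\setminus\mathcal S}(1-q_k),\qquad\mathcal S\subseteq\mathcal F.$$

Divide the interval into pieces $E_{\mathcal S}$ of length $\Delta\Pi(\mathcal S)$, and store $E_{\mathcal S}$ at the users in $\mathcal S$. The cache capacity used is $N\cdot\mathrm{cost}$.

**Delivery phase:** For each nonempty $\mathcal T\subseteq\mathcal F$, form a packet with the piece $E_{\mathcal T\setminus\{k\}}$ for each $k\in\mathcal T$. The choice of $q_k$ gives

$$w_k\Pi(\mathcal T\setminus\{k\})=y_k\Pi(\mathcal T).$$

Since $\sum_{\mathcal T}\Pi(\mathcal T)\le1$, the interval contributes at most $\Delta\max_{k:\sigma_k^2>v}y_k$ to $L(v)$. Send $[H_k,R_k)$ in a packet addressed to $k$ alone. The profiles are ordered, so $L\le\bar L$. Scale all lengths by $\kappa$ and apply Corollary 2.

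General profiles are rounded down to multiples of a small number. This preserves their order, does not increase the load, and changes the cost arbitrarily little. A further scaling by a factor close to one absorbs the change, and $\mathcal C_{\rm in}$ is closed. ∎

**Lemma 3.** *Two covers $(H,y)$ and $(H',y')$ can be merged into a cover with heights $H_k+H_k'$ and profile integrals $\int y_k+\int y_k'$, whose cost is at most the sum of their costs.*

*Proof.* For $t\ge0$ let $A_k(t)=|\{y_k>t\}|$ and $A_k'(t)=|\{y_k'>t\}|$. Let $y''_k$ be the nonincreasing function with $\{y''_k>t\}=[0,A_k(t)+A'_k(t))$. These profiles are ordered, and their integrals add. Furthermore,

$$\int_0^{H_k}\frac{w_k\,dh}{w_k+y_k(h)}=H_k-\int_0^\infty\frac{w_k\min\{H_k,A_k(t)\}}{(w_k+t)^2}\,dt.$$

The cost bound follows from $\min\{H+H',A+A'\}\ge\min\{H,A\}+\min\{H',A'\}$. ∎

### B. The Greedy Cover

Fix $\mathbf R$ and the numbers $m_k$ of Corollary 3, and put $x_k=m_k/w_k$. Let $\mathcal A=\{k:\sigma_k^2\ge\tau\}$. The order $\prec$ lists $\mathcal A$ by increasing $x_k$, followed by the other users by increasing index.

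We build a set $\mathcal G$ by scanning the users in this order. At user $k$, define

$$\varphi_k(x)=\sum_{i\in\mathcal G,\ i\prec k}w_i\min\{x_i,x\}.$$

If $R_k\ge2(m_k+\varphi_k(x_k))$, add $k$ to $\mathcal G$ and set

$$g_k=m_k+\varphi_k(x_k),\qquad H_k=2g_k.$$

Otherwise set $g_k=0$ and $H_k=R_k$. Let $r_k=R_k-H_k$.

**Lemma 4.** *For each $\theta>0$ there is a cover with heights $H_k$, cost at most $(8/\theta+2)m$, and $\int y_k\le\theta\sum_{i\preceq k}w_ig_i$ for all $k$.*

*Proof.* Each $\varphi_k$ is concave and nondecreasing. Define

$$y_k(2\varphi_k(x))=\frac\theta4\,\varphi_k'(x),$$

and put $y_k(h)=0$ for $h\ge2\sup\varphi_k$. This is a nonincreasing step function.

For $i\prec k$ we have $\varphi_i\le\varphi_k$ and $\varphi_i'\le\varphi_k'$. Thus $\varphi_k$ reaches a given value no later than $\varphi_i$ does, and by concavity it does so with at least as large a slope. Hence $y_i\le y_k$.

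Substituting $h=2\varphi_k(x)$ gives

$$\int y_k=\frac\theta2\int_0^\infty\varphi_k'(x)^2dx=\frac\theta2\sum_{\substack{i,j\in\mathcal G\\ i,j\prec k}}w_iw_j\min\{x_i,x_j\}\le\theta\sum_{i\prec k}w_ig_i.$$

The same substitution gives $\int_0^{2\varphi_k(x_k)}(w_k/y_k)\,dh\le8w_kx_k/\theta=8m_k/\theta$. Since $H_k\le2\varphi_k(x_k)+2m_k$, user $k$ costs at most $(8/\theta+2)m_k$. ∎

The next lemma evaluates the outer bound on the same set $\mathcal G$. Split each residual as $r_k=c_k+t_k$, where $c_k=\min\{r_k,m\}$. For $0<v<\tau$ define

$$T(v)=t[v],\qquad\gamma(v)=g[v]+c[v],\qquad\Lambda(v)=\sum_{k\in\mathcal G:\ v<\sigma_k^2<\tau}(R_k-g_k),$$

and put $\zeta=P/\tau$.

**Lemma 5.** *For every $u\in(0,\tau)$,*

$$\sum_{k\in\mathcal G\cap\mathcal A}w_kR_k\le\zeta,\qquad\Lambda(u)\le C_u^P,\tag{7}$$

$$e^{2\gamma(u)}\int_0^ue^{2T(v)}dv\le e^{2\zeta}(P+\tau),\tag{8}$$

$$\int_0^\tau e^{2T(v)}dv\le\tau e^{\zeta}.\tag{9}$$

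*Proof.* Let $k\in\mathcal G\cap\mathcal A$, and let $i$ be the member of $\mathcal G\cap[k]$ that comes last in $\prec$. The set $\mathcal A$ is listed by increasing $x$, so $g_i=\sum_{j\in\mathcal G,\,j\preceq i}m_j$. Since $i\le k$,

$$\sum_{j\in\mathcal G\cap[k]}m_j\le g_i\le R_i/2\le R_k/2.$$

Apply (6) to the natural test of $\mathcal G\cap\mathcal A$ and use $e^{2D}-1\ge2D$. This gives $P\ge\sum_{k\in\mathcal G\cap\mathcal A}\sigma_k^2R_k$, which is the first part of (7).

Next form a test with two blocks. The first lists the users in the sum defining $\Lambda(u)$ by increasing $m_k$, all with $\nu=u$. The second lists the users with $\sigma_k^2\le u$ and $t_k>0$ by increasing index, with $\nu=\sigma_k^2$. All these users have $w_k=1$.

In the first block, (6) subtracts $m_k$ for each user and $\min\{m_i,m_k\}$ for each unordered pair. The total is at most the sum of their $g_k$. Each user of the second block contributes at least $R_k-m\ge t_k$. Since $D(v)=0$ for $v\ge u$, we obtain

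$$\int_0^ue^{2(\Lambda(u)+T(v)-T(u))}dv\le P+u.\tag{10}$$

As $T(v)\ge T(u)$, this proves the second part of (7).

For $k\in\mathcal G$ we have $g_k+c_k+t_k=R_k-g_k$, and all three terms vanish for $k\notin\mathcal G$. Hence $\gamma(u)+T(u)\le\zeta+\Lambda(u)$. Inserting this into (10) gives (8).

Finally, let $T_0(v)=\sum_{k:\sigma_k^2>v}t_k$. The natural test of $\{k:t_k>0\}$ gives $\int_0^\infty(e^{2T_0}-1)dv\le P$. On $(0,\tau)$ we have $T=T_0+\xi$, where

$$\xi=\sum_{k\in\mathcal A}(w_k-1)t_k=\frac1\tau\int_\tau^\infty T_0(v)\,dv.$$

Therefore $\int_0^\tau e^{2T_0}dv\le\tau+P-2\tau\xi\le\tau e^{\zeta-2\xi}$, which is (9). ∎

*Proof of Theorem 2.* Take $\tau=P$ and $\theta\ge1$. The greedy cover has $\bar L(v)\le\theta g[v]+r[v]$. For $k\in\mathcal G$, the inequality $2g_k\le R_k$ implies

$$\theta g_k+r_k\le\tfrac12\max\{\theta,2\}R_k\qquad\text{and}\qquad\theta g_k+r_k\le\theta(R_k-g_k).$$

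Use the first bound on $\mathcal A$ and the second elsewhere. By (7),

$$2\bar L(v)\le\max\{\theta,2\}+\theta\ln(1+P/v).$$

Put $\alpha=\kappa\theta<1$. Since $(1+v)^\alpha\le1+\alpha v$,

$$\frac1P\int_0^Pe^{2\kappa\bar L(v)}dv\le e^{\kappa\max\{\theta,2\}}\Big(\frac1{1-\alpha}+\frac\alpha{2-\alpha}\Big).$$

The power condition of Lemma 2 holds with $P'=P$ if the right side is at most $2$.

For $(\theta,\kappa)=(24/7,1/13)$, the right side is below $1.97$, and $\kappa(8/\theta+2)=1/3$. This suffices when $m\le3M/N$. For $(\theta,\kappa)=(8/5,1/7)$, it is below $1.90$, and $\kappa(8/\theta+2)=1$. This suffices when $m\le M/N$. ∎

### C. The Second Cover

With $\theta=1$, the greedy cover has load at most $T+\gamma$. Inequality (8) controls the power spent on each unit range of $\gamma$, but the number of such ranges is unbounded. We now lower $\gamma$ by a logarithmic amount, which makes their contributions summable.

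For $\delta>0$ and $x\ge0$, define $s(x)\ge\delta$ by

$$s(x)e^{s(x)}=\delta e^{\delta+x}.\tag{11}$$

Then $s(0)=\delta$ and $s'=s/(1+s)$.

**Lemma 6.** *Let $m>0$ and $\beta_k=\sum_{i\preceq k}w_ic_i$. There is a cover $(H',y')$ with $H_k'\le c_k$, cost at most $4m/\delta$, and*

$$\int y_k'+\sum_{i\preceq k}w_i(c_i-H_i')\le s(\beta_k)-\frac\delta2\qquad\text{for all }k.\tag{12}$$

*Proof.* Let $a(x)=2/(2+s(x))$, which is decreasing and less than one. With $\beta_k^-=\beta_k-w_kc_k$, define the heights and profiles

$$H_k'=\frac1{w_k}\int_{\beta_k^-}^{\beta_k}a(x)\,dx,\qquad y_k'(h)=\min\Big\{\frac{s(\beta_k)}{2m},\ \Big(\frac1h-\frac1m\Big)^+\Big\}.$$

This is a cover, and $H'_k\le c_k$. Write $S=s(\beta_k)$. Direct integration gives $\int y_k'=\ln(1+S/2)$. Using $dx=(1+s)\,ds/s$,

$$\sum_{i\preceq k}w_i(c_i-H_i')=\int_0^{\beta_k}(1-a)\,dx=\int_\delta^S\frac{1+s}{2+s}\,ds=S-\delta-\ln\frac{2+S}{2+\delta}.$$

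The left side of (12) is therefore $S-\delta+\ln(1+\delta/2)\le S-\delta/2$.

To bound the cost, parametrize $[0,H_k']$ by $h(x)=w_k^{-1}\int_x^{\beta_k}a$, for $x\in[\beta_k^-,\beta_k]$. We have $h(x)\le c_ka(x)\le m\,a(x)$, and hence $y_k'(h(x))\ge s(x)/(2m)$. User $k$ thus costs at most $\int_{\beta_k^-}^{\beta_k}(2ma/s)\,dx$. The total is at most

$$\int_\delta^\infty\frac{4m(1+s)}{s^2(2+s)}\,ds\le\frac{4m}\delta.\qquad∎$$

*Proof of Theorem 1.* The first inclusion is Proposition 1. For the second, let $\mathbf R\in\mathcal C(P,M)$. If $m=0$, then (6) for the natural test of $[K]$ is exactly (3) for the cache-free plan with $\tau=\sigma_1^2$. So assume $m>0$.

Take $\theta=\delta/(1+\delta)$, and merge the covers of Lemmas 4 and 6 by Lemma 3. The merged heights are at most $R_k$, and

$$N\cdot\mathrm{cost}\le\Big(\frac{12}\delta+10\Big)Nm\le\Big(\frac{36}\delta+30\Big)M.\tag{13}$$

Since $s'\ge\theta$, the load satisfies

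$$\bar L(v)\le T(v)+\theta g[v]+s(c[v])-\frac\delta2\le T(v)+s(\gamma(v))-\frac\delta2.$$

Let $\mu$ be the measure $e^{2T(v)}dv$ on $(0,\tau)$, and put $\Phi(x)=e^{2s(x)-\delta}$. The function $\gamma$ is nonincreasing, so $\{\gamma>x\}$ is an initial interval. If it is nonempty, let $u$ increase to its right end in (8). This gives

$$\mu\{\gamma>x\}\le e^{2\zeta}(P+\tau)e^{-2x}.$$

By (11),

$$\int_0^\infty\Phi'(x)e^{-2x}dx=\int_\delta^\infty\frac{2\delta^2e^\delta}{s^2}\,ds=2\delta e^\delta.$$

Together with (9), these bounds yield

$$\begin{aligned}\int_0^\tau e^{2\bar L(v)}dv&\le\int\Phi(\gamma)\,d\mu=\Phi(0)\,\mu\big((0,\tau)\big)+\int_0^\infty\Phi'(x)\,\mu\{\gamma>x\}\,dx\\&\le\tau e^{\delta+\zeta}\big(1+2\delta(1+\zeta)e^\zeta\big).\end{aligned}\tag{14}$$

Choose $\tau=3P/\epsilon$ and $\delta=\epsilon^2/30$. Then $\zeta\le1/3$, so $2(1+\zeta)e^\zeta<4$. The right side of (14) is at most $\tau e^\chi$, where

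$$\chi=\zeta+5\delta=\zeta(1+\epsilon/2)\le\epsilon/2.$$

On $[0,1/2]$ we have $e^\chi-1\le\chi(1+0.6\chi)$. Hence

$$\int_0^\tau\big(e^{2\bar L(v)}-1\big)dv\le P(1+0.5\epsilon)(1+0.3\epsilon)\le(1+\epsilon)P.$$

By (13), the cache capacity is at most $1110M/\epsilon^2$. Lemma 2 with $\kappa=1$ completes the proof. ∎

## VII. Proof of Theorem 3

Assume $\eta<1$, and ignore groups of rate zero. Let group $i$ have rate $\bar R_i$ and noise variance $\bar\nu_i$. Take codes with uncoded placement and limiting cache sizes $M_k$, as in Section V, and put

$$\bar m_i=\frac1{K_i}\Big(\bar R_i+\frac1N\sum_{k\text{ in group }i}M_k\Big).$$

Let $\psi_j$ be the lower convex envelope on $[0,\bar R_j]$ of the origin and the points $(\bar R_i,\bar m_i)$, $i\le j$. Its slopes are positive.

Take $\tau=\sigma_1^2$, so that all $w_k=1$, and order the users by index. Give each user of group $j$ the height $\bar R_j$ and the profile

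$$\bar y_j(h)=\big(1/\psi_j'(h)-1\big)^+\quad(h<\bar R_j),\qquad\bar y_j(h)=0\quad(h\ge\bar R_j).$$

Adding a point at or beyond the right end cannot increase any slope of a lower convex envelope. So this is a cover. A user of group $j$ costs at most $\psi_j(\bar R_j)\le\bar m_j$.

Theorem 4, applied to the user of group $i$ with the smallest cache, gives $\bar R_i\le C_K+M/(NK_i)$. Therefore

$$N\cdot\mathrm{cost}\le M+N\sum_i\bar R_i\le(1+\eta)M.\tag{15}$$

We claim that

$$\int\bar y_j\le C^P_{\bar\nu_j}\qquad\text{for every }j.\tag{16}$$

Let $[0,H)$ be the set on which $\psi_j'<1$; we may assume $H>0$. Define $\Omega(h)=\psi_j'(h)^{-2}$ on $[0,H)$ and $\Omega(h)=0$ beyond. This nonincreasing step function jumps only at vertices of $\psi_j$. Hence

$$\Omega(h)=\sum_{i\le j:\ \bar R_i>h}\omega_i,$$

where $\omega_i\ge0$, and $\omega_i>0$ only if $\psi_j(\bar R_i)=\bar m_i$. Also put $\Omega_0(h)=\sum_{i\le j:\bar R_i>h}\omega_i/K_i$.

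Give each user of group $i\le j$ an independent exponential clock of rate $\omega_i/K_i$. Form a test by listing the users of positive clock rate in the order in which their clocks ring, with every $\nu$ equal to $\bar\nu_j$. For each outcome, Lemma 1 gives $\sum_a\rho_a\le C^P_{\bar\nu_j}+o(1)$.

Consider position $h<H$ of a uniformly chosen file. Let $\mathcal S$ be the set of listed users that store it, and let $z(h)$ be their total clock rate. A user outside $\mathcal S$ that wants this position counts it in its $\rho$ if it precedes all of $\mathcal S$. If its clock rate is $\omega$, this has probability $\omega/(\omega+z)\ge\omega/(\Omega_0+z)$. The expected count is thus at least

$$\frac{\Omega-z}{\Omega_0+z}\ge\frac{\Omega}{\Omega_0+z}-1\ge2\sqrt\Omega-(\Omega_0+z)-1.$$

In the limit, the cache sizes give

$$\int_0^H(\Omega_0+\mathbb Ez)\,dh\le\sum_i\omega_i\bar m_i=\sum_i\omega_i\psi_j(\bar R_i)=\int_0^H\Omega\psi_j'\,dh=\int_0^H\sqrt\Omega\,dh.$$

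Integrating the expected count now yields $C^P_{\bar\nu_j}\ge\int_0^H(\sqrt\Omega-1)\,dh=\int\bar y_j$, which is (16).

Take $\kappa=1-\eta$ and $\bar\nu_{J+1}=0$. On $[\bar\nu_{j+1},\bar\nu_j)$ we have $\kappa\bar L\le C^P_{\bar\nu_j}-\frac12\ln J$, and so $e^{2\kappa\bar L}-1\le P/(J\bar\nu_j)$. The integral over these $J$ intervals is at most $P$. By (15), $\kappa N\cdot\mathrm{cost}\le M$. Lemma 2 completes the proof. ∎

## VIII. Comparison with Earlier Bounds

Two examples show that both bounds of [10] had to be strengthened.

### A. The Inner Bounds

Take $J$ groups. Group $i$ has $K_i=8J^22^{J-i}$ users, link capacity $\bar C_i=J2^{i+1}$ and rate $2^i$. Let $M/N=8J^22^J$.

With $\tau=\sigma_1^2$, give group $i$ the height $2^i$ and the profile equal to $J$ on $[0,2^i)$ and zero beyond. The cost is less than $M/N$, and the load up to group $i$ is $\bar C_i/2$. The required power is at most $P\sum_i(e^{\bar C_i}+1)^{-1}\le P$. So this tuple $\mathbf R$ lies in $\mathcal C_{\rm in}(P,M)$.

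Suppose that time and memory sharing among CTDC, CSC, CDPC and cache-free superposition coding achieves $\phi\mathbf R$, where $1/J\le\phi\le1$. In the three cached schemes, a packet involves one layer and a TS holds at most two packets. Charge each packet the length of its TS, so that the total charge is at most $2$. Regard the subfiles and charges of each layer as spread uniformly over that layer.

All users of group $i$ want the interval $[\phi2^{i-1},\phi2^i)$. Cache-free coding carries at most $\bar C_i/K_i\le\phi2^{i-2}$ of it. Hence a share of length $\phi2^{i-2}$ is carried by the cached schemes.

Each addressee in group $i$ receives at most $\bar C_i$ nats per channel use from a packet. A subfile stored by $t$ users of the group is sent to the other $K_i-t$ users in packets with $t+1$ addressees in the group. It therefore accounts for a charge of at least $(K_i-t)/((t+1)\bar C_i)$ per unit length.

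Let $q_i$ be the mean of $(t+1)/(K_i+1)$ on the share above. Jensen's inequality and the cache constraint give

$$\frac\phi{8J}\sum_i\Big(\frac1{q_i}-1\Big)\le2,\qquad\sum_iq_i\le\frac4\phi+\frac1{8J}\le\frac5\phi.$$

By the Cauchy–Schwarz inequality, $\sum_i1/q_i\ge J^2\phi/5$. It follows that $\phi\le\sqrt{85/J}$. Since $K<8J^22^J$, the schemes of [10] lose a factor of order at least $\sqrt{\log K}$.

### B. The Outer Bound

Let all rates equal $K\Delta$, and let $C_j=j(K-1)\Delta+\frac12\ln K$, where $K\ge2$ and $\Delta>0$. Give cache capacity $N\Delta$ to user 1 and none to the others. In any natural test for uncoded placement, the partial sum up to user $j$ is at most $j(K-1)\Delta$. Each term of (5) is then at most $P/K$. Thus [10, Theorem 2] admits this tuple with total cache capacity $N\Delta$.

Now allow power $2P$ and any uncoded placement. The test $j,j-1,\dots,1$, with every $\nu$ equal to $\sigma_j^2$, gives

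$$\frac1N\sum_{k\le j}kM_k\ge j\Delta-\frac12\ln(2K).$$

Multiplying by $1/(j(j+1))$ and summing over $j$,

$$\frac1N\sum_kM_k\ge\Delta\sum_{j=1}^K\frac1{j+1}-\frac12\ln(2K).$$

For large $\Delta$, the earlier bound therefore underestimates the necessary cache capacity by a factor of order at least $\log K$, even when the power is doubled.

## IX. Conclusions

For $N\ge K$ and arbitrary placement, we have characterized the capacity region of the cache-aided Gaussian BC with layered files up to a factor $1+\epsilon$ in power and $O(\epsilon^{-2})$ in total cache capacity, and also up to a factor of $13$ in rate. The scheme needs neither coded placement nor dirty paper coding. Under uncoded placement, its gap vanishes in the large-group, high-SNR, large-cache limit of Theorem 3. The constants have not been optimized. The exact region, the case $N<K$, and the question of whether Theorem 1 holds with no extra power and a universal cache factor remain open.

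## Appendix A: Proof of Lemma 1

Let $F_0=\mathbf d$ and $F_i=(F_{i-1},V_i,U_{\pi_i})$. Let $Z^n$ be independent standard white Gaussian noise. For $v>0$ define

$$\mathcal E_i(v)=\frac1{2\pi e}\exp\Big(\frac2n\,h(X^n+\sqrt vZ^n\mid F_i)\Big),$$

and put $\mathcal E_i(0)=0$. We have $\mathcal E_i(v)\ge v$, and the power constraint gives $\mathcal E_0(v)\le P+v$.

The conditional entropy power inequality [13], [18] states that adding independent white Gaussian noise of variance $v-v'$ raises the conditional entropy power by at least $v-v'$. Thus

$$\mathcal E_i(v)\ge\mathcal E_i(v')+v-v',\qquad v\ge v'\ge0.\tag{17}$$

Let $Y=X^n+\sqrt{\nu_i}Z^n$. Since $\nu_i\le\sigma_{\pi_i}^2$, the output of user $\pi_i$ can be simulated from $Y$. By Fano's inequality,

$$h(Y\mid F_{i-1})-h(Y\mid F_i)\ge I(V_i;Y\mid F_{i-1},U_{\pi_i})\ge n(\rho_i-o(1)).$$

Combining this with (17),

$$\mathcal E_{i-1}(\nu_i)\ge e^{2(\rho_i-o(1))}\big(\nu_i-\nu_{i+1}+\mathcal E_i(\nu_{i+1})\big).$$

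Iterating from $i=1$ to $I$ gives

$$P+\nu_1\ge\sum_{i=1}^I(\nu_i-\nu_{i+1})\,e^{2(\rho_1+\dots+\rho_i)-o(1)}.$$

Subtracting $\nu_1=\sum_i(\nu_i-\nu_{i+1})$ proves the lemma. ∎
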